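# HOW OFTEN SHOULD A PORTFOLIO BE RECOMPUTED? GLOBAL SENSITIVITY ANALYSIS WITH DEVIATION MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of minimizing $\mathcal F((\xi+th)^\top x)$ over a compact convex set is studied on the whole segment $0\le t\le1$, where $\mathcal F$ is a Lipschitz convex functional on $\mathcal L^2$ and $h$ is a perturbation of the random returns $\xi$. The question is how many portfolios must be computed so that, for every $t$, some mixture of them is $\varepsilon$-optimal. If the components of $h$ span a space of dimension $d$, then $O(\varepsilon^{-d/(d+1)})$ portfolios suffice. For mean absolute deviation and conditional value-at-risk deviation, the worst-case number is of order $\varepsilon^{-1/2}$ for $d=1$, polynomially larger for $d=2$, at least $\varepsilon^{-1+O(d^{-1/3}\log d)}$ for fixed $d\ge 2$, and of order $\varepsilon^{-1}$ for unrestricted $d$. For deviation measures of $\mathcal L^p$ and semi-$\mathcal L^p$ type with $1<p\le2$, unrestricted $d$, and optimal value bounded away from zero, it is of order $\varepsilon^{-1/p}$. For the first two measures, the possible value functions are characterized up to scaling and an additive constant. With two perturbed assets, they may fail to have a second-order expansion at every point. All lower bounds are worst-case over the feasible set and the distribution of returns.

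**Key words.** Deviation measure, portfolio optimization, sensitivity analysis, envelope theorem, parametric programming, approximate solution path.

**AMS subject classifications.** 90C31, 90C25, 91G10

## 1. Introduction.

Estimates of asset returns are revised constantly, and optimal portfolios react strongly to the revisions [2]. When the returns $\xi$ move to $\xi+th$, an investor faces *three* questions:

- *How fast does the optimal value change?* This is the subject of the envelope theorem [3, 12].
- *How accurate is the resulting linear approximation?* This is a question about the regularity of the value function $\phi(t)$.
- *How often must the problem be solved again?* This determines the cost of following the optimum as $t$ runs over a segment.

Grechuk & Zabarankin [9] answered the first question for error, deviation, risk, and regret measures. They argued in [9, §3.4] that recomputation is what matters in practice, and observed that the old solution loses only $O(t^2)$ under uniqueness and twice differentiability assumptions. Such a loss suggests that about $\varepsilon^{-1/2}$ solutions cover a segment with accuracy $\varepsilon$. They also compared first-order bounds and found standard deviation to be the most robust deviation measure. The present work addresses the second and third questions without uniqueness or differentiability assumptions.

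The order $\varepsilon^{-1/2}$ is well established when $\phi$ is convex or concave, as it is for perturbations of a right-hand side or of a linear objective. See Rote [18] for sandwich algorithms, Giesen et al. [8] for matching bounds on solution paths, and [14] for recent work on linear programs. Ndiaye et al. [13] related the complexity of regularization paths to the regularity of the loss. Without such structure, the available bound is $O(\varepsilon^{-1})$ [7]. A perturbation of returns multiplies the decision vector, so it corresponds to a perturbation of the *constraint matrix*, and $\phi$ is neither convex nor concave. For linear programs of this kind, recent works give bounds on $\phi$ and on optimal variables [10, 11] and study the computational complexity of finding the extrema of $\phi$ [4]. To the author's knowledge, it has not been determined whether the order $\varepsilon^{-1/2}$ survives such perturbations, or whether $\varepsilon^{-1}$ can be improved in every fixed dimension.

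The answers are no and yes, respectively. Let $d$ be the dimension of the span of the components of $h$, which is at most the number of perturbed assets. Under the normalizations of §2.2, the worst-case number of portfolios whose mixtures contain an $\varepsilon$-optimal portfolio for every $t$ has the following order.

| Functional | Rank $d$ | Number of portfolios |
|---|---|---|
| Any Lipschitz convex functional | any | at most $\varepsilon^{-d/(d+1)}$ |
| Any continuous deviation measure | $1$ | $\varepsilon^{-1/2}$ |
| Mean absolute deviation, CVaR deviation | $2$ | at least $\varepsilon^{-1/2-c}$, $c>0$ |
| Mean absolute deviation, CVaR deviation | fixed, $\ge2$ | at least $\varepsilon^{-1+Cd^{-1/3}\log d}$ |
| Mean absolute deviation, CVaR deviation | unrestricted | $\varepsilon^{-1}$ |
| $\mathcal L^p$ and semi-$\mathcal L^p$ type, $1<p\le2$ | unrestricted | $\varepsilon^{-1/p}$ |

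The last two orders are attained with only $O(\log^3(1/\varepsilon))$ assets. Standard deviation and lower semideviation thus have the best possible order, whereas mean absolute deviation and CVaR deviation have the worst. The exact exponent for a fixed $d\ge2$ is not determined here.

The work is organized as follows. Section 2 fixes the setting. Section 3 proves the general upper bound and shows that, for almost every $t$, the remainder in the envelope formula is $O(|s|^{1+\gamma})$ for all $\gamma<1/(d+1)$. Section 4 characterizes value functions and proves the remaining entries of the table. Section 5 concludes. Appendices A and B contain a counting lemma and the constructions behind the lower bounds.

## 2. Deviation measures and perturbed problems.

### 2.1. Deviation measures.

Random variables (r.v.'s) are elements of $\mathcal L^2=\mathcal L^2(\Omega)$, where $\Omega$ is an atomless probability space, and $|\cdot|$ is the Euclidean norm. A *deviation measure* $\mathcal D$ is a sublinear functional that vanishes on constants and is positive elsewhere [17]. All deviation measures below are continuous and law invariant. Hence,
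$$\mathcal D(X)=\max_{Y\in\mathcal Y}\mathbb E[XY],$$
where $\mathcal Y$ is a bounded set that contains, with each r.v., all r.v.'s with the same distribution. The set of maximizers is $\partial\mathcal D(X)$.

For $1<p\le2$, the deviation measures of $\mathcal L^p$ and semi-$\mathcal L^p$ type are
$$\mathcal D_p(X)=\|X-\mathbb E X\|_p,\qquad \mathcal D_p^-(X)=\|[X-\mathbb EX]_-\|_p .$$
For $p=2$, these are standard deviation and standard lower semideviation.

**DEFINITION 2.1** (kinked deviation measures). *A deviation measure $\mathcal D$ is kinked if there are $X$ with $\mathcal D(X)=1$ and $Y\in\partial\mathcal D(X)$ such that $Y$ is not a function of $X$.*

**EXAMPLE 2.1.** *Mean absolute deviation (MAD), conditional value-at-risk (CVaR) deviation, and continuous mixed CVaR deviations are kinked.*

*Detail.* For MAD, let $X$ take the values $-2,0,2$ with probabilities $1/4,1/2,1/4$. Let $Y=\operatorname{sign}X$ on $\{X\ne0\}$, and let $Y$ be a symmetric random sign on $\{X=0\}$.

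A mixed CVaR deviation has the form $\int_0^1q_X(u)g(u)\,du$, where $q_X$ is the quantile function and $g$ is nondecreasing and nonconstant with zero integral. Choose $\eta>0$ so that $g$ is not a.e. constant on $(\eta,1)$. For $U$ uniform on $(0,1)$, let $X$ be a positive multiple of $-1_{\{U\le\eta\}}$ and let $Y=g(U)$. For CVaR deviation at level $\alpha$, $g=1-\alpha^{-1}1_{(0,\alpha)}$, and $\eta=\alpha/2$ will do. □

### 2.2. Perturbed problem and the number of funds.

Let $\mathcal F:\mathcal L^2\to\mathbb R$ be convex and Lipschitz. This covers all continuous error, deviation, risk, and regret measures in [9]. For $\xi,h\in(\mathcal L^2)^n$, let
$$\phi(t)=\min_{x\in X_0}\mathcal F((\xi+th)^\top x),\qquad t\in[0,1].\tag{1}$$
The *rank* of (1) is the dimension of the span of $h_1,\dots,h_n$. The following assumptions are used.

- (A1) $X_0\subset\mathbb R^n$ is nonempty, compact, and convex.
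- (A2) $\|h^\top x\|_2\le1$ for all $x\in X_0$.
- (A3) $\phi(t)\ge1$ for all $t\in[0,1]$.

A2 fixes the scale of the perturbation. A3 keeps optimal portfolios away from the riskless ones, where every deviation measure is nonsmooth, and it appears only in §4. A point $x\in X_0$ is *$\varepsilon$-optimal at $t$* if $\mathcal F((\xi+th)^\top x)\le\phi(t)+\varepsilon$.

**DEFINITION 2.2** (number of funds). *$N(\varepsilon)$ is the smallest number of points of $X_0$, called funds, whose convex hull contains an $\varepsilon$-optimal point for every $t\in[0,1]$.*

Any method that stores portfolios and then holds, interpolates, or mixes them must store at least $N(\varepsilon)$ of them. The upper bounds below use only optimal solutions of (1) as funds, whereas the lower bounds allow arbitrary funds.

## 3. Global envelope theorem.

In this section, $\mathcal F$ is $1$-Lipschitz, A1 and A2 hold, and the rank is at most $d$, where $d\ge1$. Constants are absolute.

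### 3.1. Two-point inequality.

Choose $\zeta=(\zeta_1,\dots,\zeta_d)$ orthonormal in $\mathcal L^2$ whose span contains $h_1,\dots,h_n$. For each $t$, fix a solution $x_t$ of (1) and let $Z_t=(\xi+th)^\top x_t$. By the optimality condition for convex problems, there is $Y_t\in\partial\mathcal F(Z_t)$ such that $x_t$ minimizes $\mathbb E[Y_t(\xi+th)^\top x]$ over $X_0$. Define $a_t,b_t\in\mathbb R^d$ by
$$h^\top x_t=\zeta^\top a_t,\qquad b_t=\mathbb E[Y_t\zeta].$$
Then $|a_t|\le1$ and $|b_t|\le1$. Let $\phi[s,t]=(\phi(t)-\phi(s))/(t-s)$.

**PROPOSITION 3.1.** *For all $s,t\in[0,1]$,*
$$\phi(t)-\phi(s)\le(t-s)\,a_s^\top b_t.\tag{2}$$
*Equivalently, $a_t^\top b_s\le\phi[s,t]\le a_s^\top b_t$ for $s<t$.*

*Proof.* The subgradient inequality and the choice of $Y_t$ give
$$\phi(s)\ge\phi(t)+\mathbb E\big[Y_t\big((\xi+sh)^\top x_s-Z_t\big)\big]\ge\phi(t)+(s-t)\,\mathbb E[Y_th^\top x_s].\qquad\square$$

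Inequality (2) is the classical first step in proofs of envelope theorems for saddle points [12], where one then lets $t\to s$. Here it is used for all pairs $(s,t)$ at once.

### 3.2. Recomputation by bisection.

Suppose (1) has been solved at the points of a finite set $S$. Define
$$U_S(t)=\max_{|b|\le1}\min_{s\in S}\big\{\phi(s)+(t-s)a_s^\top b\big\},\qquad L_S(t)=\min_{|a|\le1}\max_{s\in S}\big\{\phi(s)+(t-s)a^\top b_s\big\}.$$
Both are computed from the stored numbers $\phi(s),a_s,b_s$ alone. Taking $a=a_t$ and using (2) shows that $L_S(t)\le\phi(t)$.

For a probability vector $\mu$ on $S$, the mixture $x=\sum_s\mu_sx_s$ has the return
$$(\xi+th)^\top x=\sum_s\mu_sZ_s+\zeta^\top\sum_s\mu_s(t-s)a_s .$$
Consequently,
$$\mathcal F((\xi+th)^\top x)\le\sum_s\mu_s\phi(s)+\Big|\sum_s\mu_s(t-s)a_s\Big|.$$
By the minimax theorem, the minimum of the right-hand side over $\mu$ is $U_S(t)$. Thus, $L_S\le\phi\le U_S$, and some mixture of the stored portfolios is $(U_S(t)-L_S(t))$-optimal at $t$.

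The *bisection method* starts with $S=\{0,1\}$. At each stage, it finds the intervals between consecutive points of $S$ on which $U_S-L_S$ exceeds $\varepsilon$ somewhere, and adds their midpoints to $S$. It stops when there are no such intervals.

**THEOREM 3.2.** *For $0<\varepsilon\le1$, the bisection method stops after solving (1) at most $C\varepsilon^{-d/(d+1)}$ times. In particular,*
$$N(\varepsilon)\le C\varepsilon^{-d/(d+1)}.$$

*Proof.* Enlarging $S$ does not increase $U_S-L_S$. Hence, all intervals bisected at stage $j=0,1,\dots$ have length $\delta=2^{-j}$. Let them be $[s_m,s_m+\delta]$, $m=1,\dots,M$, from left to right.

Choose $r_m$ in the $m$th interval with $U_S(r_m)-L_S(r_m)>\varepsilon$. Let $b^m$ and $a^m$ attain $U_S(r_m)$ and $L_S(r_m)$, respectively. Then, for every $s\in S$,
$$\phi(s)+(r_m-s)a_s^\top b^m\ge U_S(r_m)>L_S(r_m)+\varepsilon\ge\phi(s)+(r_m-s)b_s^\top a^m+\varepsilon .$$
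The values of $\phi$ cancel:
$$(r_m-s)\big(a_s^\top b^m-b_s^\top a^m\big)>\varepsilon,\qquad s\in S.$$
In particular, $r_m\notin S$. The vectors $u_m=(a_{s_m},-b_{s_m})$ and $w_m=(b^m,a^m)$ in $\mathbb R^{2d}$ therefore satisfy
$$u_m^\top w_m>\varepsilon/\delta,\qquad u_m^\top w_l<0\quad\text{for }l<m .$$
Since $u_m^\top w_m\le2$, the method stops once $\delta\le\varepsilon/2$. By Lemma A.1,
$$M\le\min\{\delta^{-1},(C_0\delta/\varepsilon)^d\},$$
with an absolute constant $C_0\ge1$. The two bounds coincide at $\delta_*=(\varepsilon/C_0)^{d/(d+1)}$. Summing the first over $\delta\ge\delta_*$ and the second over $\delta<\delta_*$ gives at most $4/\delta_*$ bisections. □

### 3.3. Remainder in the envelope formula.

Convex and concave functions have second-order expansions almost everywhere. The next theorem is the substitute for this fact in problem (1). Example 4.2 will show that the exponent must tend to $1$ as $d$ grows.

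**THEOREM 3.3.** *Let $0<\gamma<1/(d+1)$. For almost every $t\in(0,1)$,*
$$\phi(t+s)=\phi(t)+s\,\phi'(t)+O(|s|^{1+\gamma}),\qquad s\to0.$$

*Proof.* Let $0<\eta\le2$. Consider nonoverlapping intervals $[s,t]$, each with an interior point $r$ such that
$$\phi[s,r]-\phi[r,t]\ge\eta.\tag{3}$$
The first step is to show that there are at most $(C/\eta)^{d+1}$ of them.

Partition the unit ball into at most $(C/\eta)^d$ cells of diameter at most $\eta/4$, and group the intervals by the cell that contains $b_r$. For two triples $s<r<t\le s'<r'<t'$ in one group, Proposition 3.1 gives
$$\phi[r,s']\ge a_{s'}^\top b_r\ge a_{s'}^\top b_{r'}-\eta/4\ge\phi[s',r']-\eta/4,$$
$$\phi[t,r']\le a_t^\top b_{r'}\le a_t^\top b_r+\eta/4\le\phi[r,t]+\eta/4 .$$
The slope $\phi[r,r']$ is a convex combination of $\phi[r,s']$ and $\phi[s',r']$, and also of $\phi[r,t]$ and $\phi[t,r']$. Hence,
$$\phi[s',r']-\eta/4\le\phi[r,r']\le\phi[r,t]+\eta/4 .$$
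For three consecutive triples in the group, this and (3) yield $\phi[r,r']-\phi[r',r'']\ge\eta/2$. All slopes lie in $[-1,1]$, so a group has at most $4/\eta+2$ members. This proves the count.

Inequality (2) is preserved when $(\phi,a,b)$ is replaced by $(-\phi,b,-a)$. The same count therefore holds with the two slopes in (3) interchanged.

Now let $E_\delta$ be the set of $t\in[\delta,1-\delta]$ for which $\phi$ differs from its chord over $[t-\delta,t+\delta]$ by more than $\delta^{1+\gamma}$ at some point. At that point, the two slopes differ by at least $\delta^\gamma$. A maximal $2\delta$-separated subset of $E_\delta$ thus has $O(\delta^{-\gamma(d+1)})$ elements, and $E_\delta$ has measure $O(\delta^{1-\gamma(d+1)})$.

By the Borel–Cantelli lemma, almost every $t$ belongs to only finitely many sets $E_{2^{-j}}$. For such $t$, the slopes of the chords at the scales $2^{-j}$ and $2^{-j-1}$ differ by $O(2^{-j\gamma})$. They converge at this rate, and the expansion follows. □

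### 3.4. Constraints.

Both theorems extend to the constraints $\mathcal F_j((\xi+th)^\top x)\le C_j$ considered in [9], with Lipschitz convex $\mathcal F_j$. Suppose Lagrange multipliers exist and are bounded by $\bar\lambda$ for all $t$, as they are under a uniform Slater condition. Apply the theorems to a multiple of
$$\mathcal F+(\bar\lambda+1)\sum_j[\mathcal F_j-C_j]_+ .$$
This functional has the same optimal value as the constrained problem, and its $\varepsilon$-optimal points violate the constraints by at most $\varepsilon$. The constant in Theorem 3.2 then depends on $\bar\lambda$ and on the Lipschitz constants.

## 4. Optimization with deviation measures.

In this section, $\mathcal F=\mathcal D$, and constants may depend on $\mathcal D$. Let $N_{\mathcal D}(\varepsilon,d)$ be the supremum of $N(\varepsilon)$ over all problems (1) that satisfy A1–A3 and have rank at most $d$. Let $N_{\mathcal D}(\varepsilon)=\sup_dN_{\mathcal D}(\varepsilon,d)$.

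### 4.1. Characterization of value functions.

**LEMMA 4.1.** *Let $\mathcal D$ be kinked, or let $\mathcal D\in\{\mathcal D_p,\mathcal D_p^-\}$. There is $\kappa>0$ with the following property. For every $d$, there are $\zeta_0\in\mathcal L^2$ and $\zeta\in(\mathcal L^2)^d$ such that $\mathcal D(\zeta_0)=1$, $\|v^\top\zeta\|_2\le|v|$ for all $v\in\mathbb R^d$, and, respectively,*
$$\mathcal D(w\zeta_0+v^\top\zeta)\ge w+\kappa|v|\qquad(w\ge0,\ v\in\mathbb R^d),\tag{4}$$
$$\mathcal D(\zeta_0+v^\top\zeta)\ge1+\kappa|v|^p\qquad(|v|\le1).\tag{5}$$

*Proof.* Let $X,Y$ be as in Definition 2.1. Let $q(x,\cdot)$ be the conditional quantile function of $Y$ given $X=x$, and let $\Phi$ be the standard normal distribution function. Take $\zeta_0$ distributed as $X$ and an independent standard normal vector $\zeta$. For a unit vector $e$, put $Y_e=q(\zeta_0,\Phi(e^\top\zeta))$.

The pair $(\zeta_0,Y_e)$ is distributed as $(X,Y)$. Hence, $Y_e\in\mathcal Y$ and $\mathbb E[Y_e\zeta_0]=1$. Moreover,
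$$\kappa:=\mathbb E[Y_e\,e^\top\zeta]=\mathbb E\int_0^1q(X,u)\Phi^{-1}(u)\,du>0,$$
because $q(X,\cdot)$ is nondecreasing and, with positive probability, nonconstant. Taking $e=v/|v|$ proves (4).

For (5), let $\zeta_0$ be symmetric and three-valued, with $\mathbb P[\zeta_0=0]=1/2$ and $\mathcal D(\zeta_0)=1$. Let $\zeta$ be an independent standard normal vector multiplied by $1_{\{\zeta_0=0\}}$. Then $\mathcal D(\zeta_0+v^\top\zeta)^p=1+c|v|^p$, where $c>0$ does not depend on $d$. □

The problems built from Lemma 4.1 have $n=2d+1$ assets, $d$ of which are perturbed:
$$x=(w,a,u),\qquad\xi=(\zeta_0,0,-\zeta),\qquad h=(0,\zeta,0),\qquad(\xi+th)^\top x=w\zeta_0+(ta-u)^\top\zeta.\tag{6}$$
A risk-free asset can be added to meet a budget constraint, since it does not affect $\mathcal D$.

The next theorem shows that (2) is essentially the only restriction on a value function. It plays the role that cyclical monotonicity [16] plays for linear objectives.

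**THEOREM 4.2.** *Let $\mathcal D$ be kinked. Suppose $\phi:[0,1]\to[1,\infty)$ satisfies (2) with some $a_s,b_t\in\mathbb R^d$ such that $|a_s|\le1$ and $|b_t|\le\kappa$. Then $\phi$ is the value function of a problem (1) with $\mathcal F=\mathcal D$ that satisfies A1–A3 and has $2d+1$ assets and rank $d$.*

*Proof.* By (2), $\phi$ is Lipschitz. Use (6), and let $X_0$ be the closed convex hull of the points $x(s)=(\phi(s),a_s,sa_s)$. Put
$$\Delta(s,t)=\phi(s)+(t-s)a_s^\top b_t-\phi(t)\ge0 .$$
Let $x=\int x(s)\,d\mu(s)$, where $\mu$ is a finitely supported probability measure. By (4),
$$\mathcal D((\xi+th)^\top x)\ge\int\phi\,d\mu+\kappa\Big|\int(t-s)a_s\,d\mu(s)\Big|\ge\phi(t)+\int\Delta(s,t)\,d\mu(s).\tag{7}$$
By continuity, the objective is at least $\phi(t)$ on $X_0$. At $x=x(t)$, it equals $\mathcal D(\phi(t)\zeta_0)=\phi(t)$. □

By Proposition 3.1 and Theorem 4.2, up to a positive factor and an additive constant, the value functions of rank at most $d$ for a kinked $\mathcal D$ are *exactly* the functions that satisfy (2) with bounded curves in $\mathbb R^d$. In this sense, MAD alone reproduces the value functions of all Lipschitz convex functionals.

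The assets in (6) are linearly dependent, which [9] excludes. For MAD and CVaR deviation, this is easily removed. Take $\zeta_0$ from Example 2.1, and add $\theta\,1_{\{\zeta_0\ne0\}}$ times a vector of new independent random signs to $\xi$. The signs are independent of $Y_e$, so (7) still holds. For small $\theta>0$, the added term does not change the sign of $\phi(t)\zeta_0$, so the objective at $x(t)$ is still $\phi(t)$.

The following lemma turns estimates such as (7) into lower bounds.

**LEMMA 4.3.** *Let $X_0$ be the convex hull of a continuous curve $x(s)$, $s\in[0,1]$, let $\eta,\delta>0$, and let $\Delta\ge0$ satisfy $\Delta(s,t)\ge3\eta$ for $|t-s|\ge\delta$. Suppose that $\int\Delta(s,t)\,d\mu(s)\le\eta$ for every finitely supported probability measure $\mu$ such that $\int x\,d\mu$ is $\varepsilon$-optimal at $t$. Then $N(\varepsilon)\ge1/(2\delta)$.*

*Proof.* Represent the funds by measures $\mu_1,\dots,\mu_N$. For each $t$, some mixture of these measures has integral at most $\eta$, and hence so does one $\mu_i$. This $\mu_i$ gives mass at least $2/3$ to $(t-\delta,t+\delta)$. Two values of $t$ served by the same $\mu_i$ are therefore less than $2\delta$ apart. □

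**EXAMPLE 4.1** (one perturbed asset). *For every deviation measure, $N_{\mathcal D}(\varepsilon,1)$ is of order $\varepsilon^{-1/2}$.*

*Detail.* The upper bound is Theorem 3.2. The lower bound is the familiar parabola example; cf. [8]. Let $\mathcal D(X)=1$, $\xi=(X,0)$, $h=(0,X)$, and $x(s)=(2+\theta s^2,-2\theta s)$ with small $\theta>0$. The objective at $\int x\,d\mu$ equals $2-\theta t^2+\theta\int(t-s)^2d\mu(s)$. Apply Lemma 4.3 with $\Delta=\theta(t-s)^2$ and $\eta=\varepsilon$. □

### 4.2. Comparison of deviation measures for unrestricted rank.

**THEOREM 4.4.** *Let $\mathcal D\in\{\mathcal D_p,\mathcal D_p^-\}$ with $1<p\le2$, or let $\mathcal D$ be kinked and put $p=1$. For all sufficiently small $\varepsilon$,*
$$c\,\varepsilon^{-1/p}\le N_{\mathcal D}(\varepsilon)\le C\varepsilon^{-1/p}.$$
*The lower bound is attained with at most $C\log^3(1/\varepsilon)$ assets.*

*Proof of the lower bound.* Put $\eta=(\varepsilon/\kappa)^{1/p}$ and $\Lambda=1/(6\eta)$. Take $g(u)=m^{-1}\sum_{l\le m}\sin\lambda_lu$ from Lemma B.1. The unit vectors
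$$a_s=m^{-1/2}(\cos\lambda_ls,\ \sin\lambda_ls)_{l\le m},\qquad b_t=m^{-1/2}(\sin\lambda_lt,\ -\cos\lambda_lt)_{l\le m}$$
satisfy $a_s^\top b_t=g(t-s)$. Use (6) with $d=2m$, and let $X_0$ be the convex hull of the curve $x(s)=(1,a_s,sa_s)$. By (4) or (5), $\phi\equiv1$.

If $\int x\,d\mu$ is $\varepsilon$-optimal at $t$, then $v=\int(t-s)a_s\,d\mu(s)$ satisfies $|v|\le\eta$. Hence,
$$\int(t-s)\,g(t-s)\,d\mu(s)=v^\top b_t\le\eta .$$
By Lemma B.1, the integrand is nonnegative, and it is at least $1/(2\Lambda)=3\eta$ for $|t-s|\ge2/\Lambda$. Lemma 4.3 gives $N(\varepsilon)\ge\Lambda/4$. The number of assets is $4m+1\le C\log^3\Lambda$.

*Proof of the upper bound.* For $p=1$, apply Theorem 3.2 to a multiple of $\mathcal D$. For $p>1$, the argument is of the type used in [8, 13].

Both $\vartheta(z)=|z|^p$ and $\vartheta(z)=[z]_-^p$ satisfy $\vartheta(z+w)\le\vartheta(z)+\vartheta'(z)w+2|w|^p$. Take expectations, and use concavity of the $p$th root, Hölder's inequality, A2, and A3. This gives numbers $f_s\in[-1,1]$ such that, for all $r,s\in[0,1]$,
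$$\phi(r)\le\mathcal D((\xi+rh)^\top x_s)\le\phi(s)+f_s(r-s)+2|r-s|^p.\tag{8}$$
On an interval $[s,t]$ of length $\delta$, (8) implies that
$$f_t-2\delta^{p-1}\le\phi[s,t]\le f_s+2\delta^{p-1}.$$
Applied at an interior base point, (8) also shows that the chord exceeds $\phi$ by at most $2\delta^p$. Hence, $x_s$ is $(\delta[f_s-f_t]_++6\delta^p)$-optimal throughout $[s,t]$.

Since $f_t-f_s\le4\delta^{p-1}$, the sum of $[f_s-f_t]_+$ over all dyadic intervals of length $\delta$ is at most $2+4\delta^{p-2}\le6\delta^{p-2}$. Start with the coarsest dyadic grid whose step $\delta_0$ satisfies $12\delta_0^p\le\varepsilon$, and bisect an interval whenever $\delta(f_s-f_t)>\varepsilon/2$. At most $12\delta^{p-1}/\varepsilon$ intervals of length $\delta$ are bisected. The final number of intervals is therefore at most
$$\delta_0^{-1}+C\delta_0^{p-1}/\varepsilon\le C\varepsilon^{-1/p}.\qquad\square$$

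For kinked $\mathcal D$, the number of assets in Theorem 4.4 is optimal up to the power of the logarithm. Indeed, by Theorem 3.2, $N(\varepsilon)\ge c/\varepsilon$ forces $d\ge c'\log(1/\varepsilon)$.

### 4.3. Fixed number of perturbed assets.

Let $C^{1,\beta}$ be the class of functions on $[0,1]$ whose derivative is Hölder continuous with exponent $\beta$.

**THEOREM 4.5.** *There are numbers $\beta_d\in(0,1)$, $d\ge2$, with $\beta_d\le Cd^{-1/3}\log d$ for an absolute constant $C$, such that the following holds. Let $\mathcal D$ be kinked and let $\psi\in C^{1,\beta_d}$. Then there is a problem (1) that satisfies A1–A3, has $2d+1$ assets of which $d$ are perturbed, and has a unique solution for each $t$, for which*
$$\phi(t)=2+c_1t+c_2\psi(t),\qquad N(\varepsilon)\ge c_3\,\varepsilon^{-1/(1+\beta_d)}\quad(0<\varepsilon\le1).$$
*Here $c_1,c_2,c_3>0$ depend on $\mathcal D$, $d$, and $\psi$.*

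*Proof.* Let $\beta=\beta_d$, and let $P_t,\nu_s\in\mathbb R^d$ be the continuous curves in Proposition B.3. Thus, $\nu_s$ has first coordinate $1$ and
$$(t-s)\,\nu_s^\top(P_t-P_s)\ge c|t-s|^{1+\beta}.$$
Let $\phi_0(t)=t+\eta\psi(t)$, with $\eta>0$ so small that $1/2\le\phi_0'\le3/2$. With $M=1+2\max_s|\nu_s^\top P_s|$ and the first coordinate vector $e_1$, define
$$a_s^0=\frac{\phi_0'(s)\,\nu_s}{M+\nu_s^\top P_s},\qquad b_t^0=P_t+Me_1 .$$
Then
$$(t-s)\big((a_s^0)^\top b_t^0-\phi_0'(s)\big)=\frac{\phi_0'(s)\,(t-s)\,\nu_s^\top(P_t-P_s)}{M+\nu_s^\top P_s}\ge\frac c{4M}|t-s|^{1+\beta}.$$
Decrease $\eta$ so that $|\phi_0(t)-\phi_0(s)-(t-s)\phi_0'(s)|\le\frac c{8M}|t-s|^{1+\beta}$.

For small $\theta>0$, the data $\phi=2+\theta^2\phi_0$, $a_s=\theta a_s^0$, and $b_t=\theta b_t^0$ satisfy the assumptions of Theorem 4.2, with
$$\Delta(s,t)\ge\frac{c\,\theta^2}{8M}|t-s|^{1+\beta}.$$
By (7), the only solution at $t$ is $x(t)$. Inequality (7) and Lemma 4.3 give the bound on $N(\varepsilon)$. □

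Theorems 3.2 and 4.5 and Example 4.1 combine as follows.

**COROLLARY 4.6.** *For kinked $\mathcal D$, let $\theta_d=\limsup_{\varepsilon\to0}\log N_{\mathcal D}(\varepsilon,d)/\log(1/\varepsilon)$. Then*
$$\theta_1=\frac12<\theta_2\le\frac23,\qquad 1-\frac{C\log d}{d^{1/3}}\le\theta_d\le1-\frac1{d+1}\quad(d\ge2).$$

**EXAMPLE 4.2** (no second-order expansion). *For kinked $\mathcal D$ and $d\ge2$, there is a problem with $2d+1$ assets and rank $d$ whose value function is continuously differentiable, but for which*
$$\phi(t+s)=\phi(t)+s\phi'(t)+o(|s|^{1+\beta_d})$$
*holds at no $t\in(0,1)$. In particular, the optimal MAD or CVaR deviation of five assets can be nowhere twice differentiable.*

*Detail.* Let $\beta=\beta_d$, and apply Theorem 4.5 to $\psi(t)=\sum_{j\ge0}2^{-j(1+\beta)}\sin2^jt$. Let $k$ be a Schwartz function such that $\int k(s)e^{i\lambda s}ds$ vanishes for $\lambda\notin(1/2,2)$ and equals $1$ at $\lambda=1$. Then $k$ annihilates affine functions, and
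$$\Big|\int\psi(t+2^{-j}s)\,k(s)\,ds\Big|=\tfrac12\,2^{-j(1+\beta)}.$$
By dominated convergence, the stated expansion would make this integral $o(2^{-j(1+\beta)})$. □

The irregularity can be moved from the feasible set to the distribution of returns.

**EXAMPLE 4.3** (worst-case loss). *Each value function in Theorem 4.5 is also the minimal worst-case loss of a portfolio of $d+1$ assets with bounded returns that are affine in $t$, subject only to the budget constraint.*

*Detail.* Let $U$ be uniform on $[0,1]$. Take the returns $r_0=-\phi(U)$ and $r_i=r_0-(t-U)(b_U)_i$, $i=1,\dots,d$. The portfolio $(1-\sum_ix_i,x)$ has the worst-case loss
$$\max_s\{\phi(s)+(t-s)x^\top b_s\}\ge\phi(t).$$
By (2), equality holds at $x=a_t$. □

## 5. Conclusions.

For MAD and CVaR deviation, the two-point inequality behind the envelope theorem describes all value functions of (1), up to scaling and an additive constant. In every fixed rank, it forces a power saving over the trivial recomputation bound, and a power remainder in the envelope formula almost everywhere. The classical order $\varepsilon^{-1/2}$ holds for one perturbed asset, fails for two, and degrades to $\varepsilon^{-1}$ with polylogarithmically many. Under A3, standard deviation and lower semideviation retain the order $\varepsilon^{-1/2}$ in every dimension. This is a global counterpart of the robustness comparison in [9]. The exact value of $\theta_d$ for $d\ge2$ remains open.

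## Appendix A. A counting lemma.

The proof uses the cap-volume argument familiar from the approximation of convex bodies; cf. [5].

**LEMMA A.1.** *Let $u_1,w_1,\dots,u_M,w_M\in\mathbb R^{2d}$ have norms at most $2$. If $u_m^\top w_m\ge\eta>0$ for all $m$ and $u_m^\top w_l\le0$ for $l<m$, then $M\le(C_0/\eta)^d$, where $C_0$ is absolute.*

*Proof.* One may assume that $\eta\le4$. Cover the unit sphere by at most $5^{2d}$ balls of radius $1/2$ centered on the sphere. It suffices to count the indices for which $w_m/|w_m|$ lies in one such ball, with center $e$. Renumber these indices consecutively.

The points $\tilde w_m=w_m/(e^\top w_m)$ lie in the hyperplane $\{w:e^\top w=1\}$, within distance $1$ of $e$. They satisfy $u_m^\top\tilde w_m\ge\eta/2$ and $u_m^\top\tilde w_l\le0$ for $l<m$. Hence, $\tilde w_m$ is at distance at least $\eta/4$ from the convex hull $H_{m-1}$ of the preceding points.

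Identify the hyperplane with $\mathbb R^{2d-1}$, and let $B$ be its unit ball. Let $V_k$ be the volume of the unit ball of $\mathbb R^k$. For $m\ge2$, the set $(H_m+B)\setminus(H_{m-1}+B)$ contains a cap of height $\eta/4$ of the ball $\tilde w_m+B$. This cap contains a cone of the same height with base radius $\sqrt{\eta/4}$, so its volume is at least $(\eta/4)^dV_{2d-2}/(2d-1)$.

These sets are disjoint and lie in a ball of volume $2^{2d-1}V_{2d-1}\le2^{2d}V_{2d-2}$. Therefore,
$$M\le5^{2d}\big(1+2d\,(16/\eta)^d\big)\le(C_0/\eta)^d.\qquad\square$$

## Appendix B. Curves whose past and future are separated by hyperplanes.

Lemma B.1 combines a Fourier version of the logarithmic-margin representation of a linear order [6] with random sampling of frequencies [15]. The planar case of Proposition B.3 is a trigonometric relative of the vertical curves of anomalous Hausdorff dimension in the Heisenberg group, due to Antonelli & Young [1].

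**LEMMA B.1.** *For every $\Lambda\ge4$, there are $m\le C\log^3\Lambda$ and $\lambda_1,\dots,\lambda_m\in(0,\Lambda]$ such that the odd function $g(u)=m^{-1}\sum_l\sin\lambda_lu$ satisfies*
$$g(u)\ge\frac{\min\{1,\Lambda u\}}{10\log\Lambda}\quad(0\le u\le1),\qquad g(u)\ge\frac1{2\Lambda u}\quad(2/\Lambda\le u\le1).$$

*Proof.* Draw $\lambda$ from the equal mixture of the density $1/(\lambda\log\Lambda)$ on $[1,\Lambda]$ and the density $2(\Lambda-\lambda)/\Lambda^2$ on $[0,\Lambda]$. With $\operatorname{Si}(z)=\int_0^z\tau^{-1}\sin\tau\,d\tau$,
$$\mathbb E\sin\lambda u=\frac{\operatorname{Si}(\Lambda u)-\operatorname{Si}(u)}{2\log\Lambda}+\frac1{\Lambda u}\Big(1-\frac{\sin\Lambda u}{\Lambda u}\Big).$$
One has $\operatorname{Si}\ge\operatorname{Si}(2\pi)>1.41$ on $[2,\infty)$ and $\operatorname{Si}<0.95$ on $[0,1]$. Thus,
$$\mathbb E\sin\lambda u\ge\frac1{5\log\Lambda}+\frac1{2\Lambda u},\qquad 2/\Lambda\le u\le1 .$$

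Take $m=\lceil C\log^3\Lambda\rceil$ independent copies of $\lambda$. Both $g$ and its mean are $\Lambda$-Lipschitz. Apply Hoeffding's inequality on a grid of $O(\Lambda\log\Lambda)$ points. For large $C$, with positive probability, $g$ differs from its mean by at most $1/(10\log\Lambda)$ on $[0,1]$. This gives both bounds on $[2/\Lambda,1]$.

On $[0,2/\Lambda]$, the function $g$ is concave, with $g(0)=0$ and $g(2/\Lambda)\ge1/4$. Hence, $g(u)\ge\Lambda u/8$ there. □

The next lemma allows the same coordinates to be reused at infinitely many scales. For a function $f$, write $f|_s^t=f(t)-f(s)$.

**LEMMA B.2.** *Let $\omega_{j+1}\ge4\omega_j>0$ and $r_j>0$ for $j\ge0$, with $\sum_jr_j<\infty$. For a phase $\theta$, put*
$$X_j(t)=r_j\cos(\omega_jt+\theta),\quad Y_j(t)=r_j\sin(\omega_jt+\theta),\quad X=\sum_jX_j,\quad Y=\sum_jY_j.$$
*There is a continuous function $v$ such that, with $u=t-s$ and $m_j=\min\{1,\omega_j|u|\}$,*
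$$v|_s^t+X(s)\,Y|_s^t=\frac12\sum_j\big(r_j^2\sin\omega_ju-X_j|_s^t\,Y_j|_s^t\big)+R,\qquad|R|\le10\sum_{i<j}r_ir_jm_im_j.\tag{9}$$

*Proof.* Put $v_{jj}=-X_jY_j/2$. For $i\ne j$, let $v_{ij}$ be the trigonometric antiderivative of $-X_iY_j'$ with no constant term. Its frequencies are $\omega_i\pm\omega_j$, so $|v_{ij}|\le\frac43r_ir_j$. Thus, $v=\sum_{i,j}v_{ij}$ converges uniformly, and the left-hand side of (9) is the sum of the terms
$$K_{ij}=v_{ij}|_s^t+X_i(s)\,Y_j|_s^t .$$
Direct expansion shows that the terms $K_{jj}$ give the main sum in (9). For $i\ne j$,
$$K_{ij}=-\int_s^t\big(X_i(\tau)-X_i(s)\big)Y_j'(\tau)\,d\tau=-\int_s^tX_i'(\tau)\big(Y_j(t)-Y_j(\tau)\big)\,d\tau .$$
Use the first integral if $\omega_j|u|\le1$, the second if $\omega_i|u|\le1$, and the uniform bound on $v_{ij}$ otherwise. In each case, $|K_{ij}|\le5r_ir_jm_im_j$. □

**PROPOSITION B.3.** *For every $d\ge2$, there are $\beta_d\in(0,1)$ with $\beta_d\le Cd^{-1/3}\log d$, a number $c_d>0$, and continuous curves $P,\nu:[0,1]\to\mathbb R^d$ such that the first coordinate of $\nu$ is $1$ and*
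$$(t-s)\,\nu_s^\top(P_t-P_s)\ge c_d|t-s|^{1+\beta_d},\qquad s,t\in[0,1].$$

*Proof.* In both constructions below, the main term is odd in $u=t-s$, and the error bound depends only on $|u|$. It therefore suffices to treat $0<u\le1$.

*The case $d=2$.* Let $\delta\in(0,1)$ be small. Apply Lemma B.2 with $\theta=0$, $\omega_j=4^j$, and $r_j^2=\delta(1+\delta)^j4^{-j}$. Put
$$P_t=(t+v(t),\,Y(t)),\qquad\nu_s=(1,\,X(s)).$$
Define $J$ by $4^Ju\le1<4^{J+1}u$. Summing two geometric series gives
$$\Big(\sum_jr_jm_j\Big)^2\le C\delta(1+\delta)^Ju .$$
Up to an absolute factor, this quantity bounds $|R|$, the sum of the products $X_j|_s^t\,Y_j|_s^t$, and the sum of the sine terms with $j>J$. For $j\le J$, $\sin\omega_ju\ge0.84\,\omega_ju$. Hence,
$$\nu_s^\top(P_t-P_s)\ge u\Big(1+0.42\big((1+\delta)^{J+1}-1\big)-C\delta(1+\delta)^J\Big).$$
Fix $\delta$ with $C\delta\le0.02$. The right-hand side is then at least
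$$0.4\,u\,(1+\delta)^{J+1}\ge0.4\,u^{\beta_2},\qquad\beta_2=1-\log_4(1+\delta)<1 .$$

*The case of large $d$.* Take $\Lambda$, $m$, and $\lambda_l$ from Lemma B.1, and put $r=1/(800\log\Lambda)$. For each $l\le m$ and each $\theta\in\{0,-\pi/2\}$, apply Lemma B.2 with $\omega_j=\lambda_l\Lambda^j$ and $r_j=r^j/\sqrt m$. This gives $2m$ triples $(v^k,X^k,Y^k)$. Put
$$P=\Big(\sum_kv^k,\ Y^1,\dots,Y^{2m}\Big),\qquad\nu=(1,X^1,\dots,X^{2m}).$$
Changing the phase from $0$ to $-\pi/2$ replaces $(X_j,Y_j)$ by $(Y_j,-X_j)$. The products of increments in (9) therefore cancel, and
$$\nu_s^\top(P_t-P_s)\ge\sum_{j\ge0}r^{2j}\Big(g(\Lambda^ju)-40r\min\{1,\Lambda^{j+1}u\}\Big).$$

Define $J$ by $\Lambda^Ju\le1<\Lambda^{J+1}u$. By Lemma B.1, the terms with $j<J$ are nonnegative, and the term with $j=J$ is at least $r^{2J}/(20\log\Lambda)$. The remaining terms sum to at least $-4r^{2J+2}$. Consequently,
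$$\nu_s^\top(P_t-P_s)\ge\frac{r^{2J}}{40\log\Lambda}\ge\frac{u^\beta}{40\log\Lambda},\qquad\beta=\frac{2\log(800\log\Lambda)}{\log\Lambda}.$$
The dimension is $2m+1\le C\log^3\Lambda$. For large $d$, choose $\log\Lambda$ to be a small multiple of $d^{1/3}$ and pad the curves with zeros. Then $\beta\le Cd^{-1/3}\log d<1$. For the finitely many remaining $d\ge2$, pad the planar curves and enlarge $C$. □

## REFERENCES

[1] G. Antonelli and R. Young, *Vertical curves and vertical fibers in the Heisenberg group*, arXiv preprint, 2024.

[2] M. J. Best and R. R. Grauer, *On the sensitivity of mean-variance-efficient portfolios to changes in asset means: some analytical and computational results*, Rev. Financ. Stud., 4 (1991), pp. 315–342.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux, *On the complexity of linear programs with parametric constraint matrices*, arXiv:2610.20422, 2026.

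[5] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.

[6] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp, *Estimating the optimal margins of embeddings in Euclidean half spaces*, Mach. Learn., 51 (2003), pp. 263–281.

[7] J. Giesen, M. Jaggi, and S. Laue, *Approximating parameterized convex optimization problems*, ACM Trans. Algorithms, 9 (2012).

[8] J. Giesen, J. Müller, S. Laue, and S. Swiercy, *Approximating concavely parameterized optimization problems*, in Adv. Neural Inf. Process. Syst. 25, 2012.

[9] B. Grechuk and M. Zabarankin, *Sensitivity analysis in applications with deviation, risk, regret, and error measures*, SIAM J. Optim., 27 (2017), pp. 2481–2507.

[10] B. Istace, G. Derval, B. Miftari, and Q. Louveaux, *Analyzing changes in optimal variables in linear programming with uncertain parameters*, arXiv:2606.18830, 2026.

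[11] B. Miftari, Q. Louveaux, D. Ernst, and G. Derval, *Sensitivity analysis for linear changes of the constraint matrix of a linear program*, arXiv preprint, 2024.

[12] P. Milgrom and I. Segal, *Envelope theorems for arbitrary choice sets*, Econometrica, 70 (2002), pp. 583–601.

[13] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi, *Safe grid search with optimal complexity*, in Proc. 36th Int. Conf. Mach. Learn., 2019.

[14] L. Nemesch, S. Ruzika, C. Thielen, and A. Wittmann, *Approximation algorithms for right-hand-side parametric linear programming problems*, arXiv:2611.09378, 2026.

[15] A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, in Adv. Neural Inf. Process. Syst. 20, 2007.

[16] J.-C. Rochet, *A necessary and sufficient condition for rationalizability in a quasi-linear context*, J. Math. Econom., 16 (1987), pp. 191–200.

[17] R. T. Rockafellar, S. Uryasev, and M. Zabarankin, *Generalized deviations in risk analysis*, Financ. Stoch., 10 (2006), pp. 51–74.

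[18] G. Rote, *The convergence rate of the sandwich algorithm for approximating convex functions*, Computing, 48 (1992), pp. 337–361.
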